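# Agnostic PAC-Learning on Large Analog Neural Nets: Polynomial Time with Learning Networks of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that a fixed neural net with $k$ analog inputs and piecewise polynomial activation functions can be learned agnostically on a somewhat larger "learning network". His algorithm needs time exponential in the size of the net. We remove this exponential dependence for all nets of bounded depth, and we determine how large the learning network must then be.

Let $W$ be the product of the widths of the levels of the net, and let $\theta>0$. We construct a learning network with $O(W^{k+\theta})$ weights. In time polynomial in $W$ and in the length of the sample, it can be trained to fit the sample at least as well as the given net does with optimal real weights. Hence $O((W^{k+\theta}+\ln\frac1\delta)/\varepsilon^2)$ examples suffice for agnostic learning in polynomial time. The exponent does not depend on the degree of the activation functions, and this yields almost the same bound for sigmoidal nets with polynomially bounded weights. Under a standard cryptographic assumption, $W^{k-\theta}/\varepsilon^2$ examples do not suffice for any polynomial time learner.

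## 1 Introduction

In the agnostic version ([H], [KSS]) of Valiant's PAC-model [V], the learner receives examples from an arbitrary distribution and has to predict almost as well as the best function in a given class. Few expressive classes are known to be learnable in polynomial time in this model.

One of them was found by Maass [M]. He associates with every fixed piecewise linear or piecewise polynomial net $\mathcal N$ a learning network $\tilde{\mathcal N}$, which does not depend on the sample or on the accuracy $\varepsilon$. He then trains $\tilde{\mathcal N}$ so that it competes with all $s$-bit weight settings of $\mathcal N$. The time is polynomial in $s$, in the number $m$ of examples, and in their bit-length $n$. However, the exponent of $m$ grows with the size of $\mathcal N$. As Maass points out, this confines the result to small nets.

Later exact training algorithms share this feature. Examples are those of [ABMM] and [BGR], and the recent algorithm of Myrisiotis [My] for arbitrary fixed ReLU architectures. Arora et al. [ABMM] asked whether time polynomial in the number of gates is possible for fixed $k$. Froese and Hertrich [FH] showed that exact training of $\mathcal N$ itself is NP-hard, already for $k=2$ and one hidden layer. So one has to pass to a larger network. A network that grows with $m$ can simply memorize the sample, and the difficulty is to keep its size independent of $m$.

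Polynomial dependence on the size is known in more restricted settings.

- Koiran [K] and Lee, Bartlett and Williamson [LBW] treat one hidden layer with bounded output weights.
- Pilanci and Ergen [PE] train a regularized ReLU net with one hidden layer, whose width may be as large as the sample.
- Boolean combinations of halfspaces or of simple semialgebraic sets in fixed dimension are learnable when the labels come from a target concept, possibly with limited noise ([BGMST], [BBK]).
- Deep nets with small weights can be learned on low-dimensional domains by interpolation [KWW]. The exponent of $1/\varepsilon$ in the sample size then grows with the dimension.

For growing $k$ there are subexponential algorithms for compositions of halfspaces ([APS], [EH]). We keep $k$ fixed.

We prove in Theorem 2.1 that every piecewise polynomial net of bounded depth has a learning network with $O(W^{k+\theta})$ weights that can be trained in time polynomial in $m$, $n$ and $W$. The parameter $s$ disappears: the learner competes with arbitrary real weights, and even with all choices of the activation functions. Theorem 3.1 extends the result to smooth activation functions such as the logistic sigmoid. Theorem 4.1 shows that the exponent $k$ cannot be lowered once the depth exceeds an absolute constant, provided that threshold circuits of constant depth can compute pseudorandom functions.

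The algorithm is a dynamic program over recursive partitions, a familiar method in regression and surface approximation ([D], [AS]). The main task is to show that a *small* recursive partition into sets of *constant* complexity exists. For hyperplanes this is provided by Chazelle's hierarchical cuttings [C]. For curved surfaces the classical tools lose in the exponent. Linearization [YY] gives an exponent that grows with the degree, and vertical decomposition gives about $2k-4$ for $k\ge4$ (see the discussion in [AMS]). Iterating Guth's polynomial partition [G], as in [AAEZ], gives the right exponent, but the cells become more complicated at each step. (Guth's theorem is also used in [My], in the space of weights.) Our key step, Proposition 2.4, alternates long runs of Guth's partition with a single triangulation in a linearized space. The triangulation restores constant complexity at negligible cost.

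These results have their limits. The degree of the polynomial time bound is independent of the size of the net, but it is large. Our learning network is in general larger than that of [M], which by Section 4 cannot be avoided for $k\ge2$. For smooth activation functions the bounds contain an arbitrarily small power of the magnitude of the weights.

**Definition 1.1** *A net of depth $L$ and order $v$ has $k$ inputs, and gates that are arranged on levels $1,\dots,L$. A gate reads network inputs and outputs of gates on lower levels. It applies to them a polynomial of degree $\le v$, whose coefficients are its weights. It then applies its activation function $\gamma:\mathbf R\to\mathbf R$ to the resulting gate input. Some $l$ gates are designated as outputs.*

*The function $\gamma$ is piecewise polynomial of degree $d$ if there are finitely many thresholds $t_1<t_2<\cdots$ such that $\gamma$ agrees with a polynomial of degree $\le d$ on each of the pieces $(-\infty,t_1),[t_1,t_2),\dots$ into which they cut $\mathbf R$. Jumps are allowed.*

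**Definition 1.2** *Let $u_j\ge1$ be the total number of pieces of the activation functions of the gates on level $j$. The width product of the net is $u_1\cdots u_L$. For fixed $k,l,L,v,d$, let $\mathcal T_W$ be the class of all functions $f:\mathbf R^k\to[0,1]^l$ computed by nets of depth $\le L$, order $v$ and width product $\le W$, with piecewise polynomial activation functions of degree $d$. All weights, thresholds and coefficients may be arbitrary reals.*

For example, a net with $w$ gates on each hidden level, one output gate, and boundedly many pieces per gate has width product $O(w^{L-1})$. As in [M], the network outputs and the target outputs are bounded. We have rescaled them to $[0,1]$.

## 2 Learning on Large Nets with Piecewise Polynomial Activation Functions

We first describe the learning network $\tilde{\mathcal N}(E,R)$ for one output. For $l$ outputs we use $l$ copies of it.

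Let $\phi:\mathbf R^k\to\mathbf R^K$, where $K=\binom{k+E}{k}-1$, list the nonconstant monomials of degree $\le E$. The polynomials of degree $\le E$ in $x$ are exactly the affine functions of $\phi(x)$. Write $[z]_+=\max(z,0)$ and $\pi(z)=[z]_+-[z-1]_+$. The network computes

$$\tilde h(x)=\pi\Big(\sum_{\nu=1}^R\big([p_\nu(x)-\rho_\nu(x)]_+-[-p_\nu(x)-\rho_\nu(x)]_+\big)\Big),\qquad \rho_\nu(x)=\sum_{\mu=0}^K[q_{\nu\mu}(x)]_+ , \tag{1}$$

where the $p_\nu$ and $q_{\nu\mu}$ are programmable polynomials of degree $\le E$.

For constant $E$ this is a first order piecewise linear net of depth 3 with $O(R)$ weights, applied to $\phi(x)$. The map $\phi$ is computed by a fixed first order subnet of constant size with activation functions $z$ and $z^2$, by means of $4yz=(y+z)^2-(y-z)^2$. For $E=1$ this subnet is not needed.

Let $\mathbf Q_n$ be the set of quotients of $n$-bit integers. For a distribution $A$ and a sample $\zeta=(\langle x_i,y_i\rangle)_{i\le m}$ we write

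$$\mathrm{err}_A(f)=\mathbf E_{\langle x,y\rangle\sim A}\|f(x)-y\|_1,\qquad \mathrm{err}_\zeta(f)=\frac1m\sum_{i=1}^m\|f(x_i)-y_i\|_1 .$$

**Theorem 2.1** *Fix $k,l,L,v,d\ge1$ and $\theta>0$. There are first order architectures $\tilde{\mathcal N}_W$ of constant depth with $O(W^{k+\theta})$ weights, a constant $C$, and a deterministic algorithm FIT with the following properties.*

*Given $W$ and a sample $\zeta$ of $m$ examples from $\mathbf Q_n^k\times(\mathbf Q_n\cap[0,1])^l$, FIT computes rational weights for $\tilde{\mathcal N}_W$ in time polynomial in $m$, $n$ and $W$. The resulting function $\tilde h$ satisfies:*

*a) $\mathrm{err}_\zeta(\tilde h)\le\mathrm{err}_\zeta(f)$ for every $f\in\mathcal T_W$.*

*b) Let $\varepsilon,\delta\in(0,1)$. If $\zeta$ consists of*
$$m\ \ge\ C\,\frac{W^{k+\theta}+\ln(1/\delta)}{\varepsilon^2}$$
*independent examples from any distribution $A$, then with probability $\ge1-\delta$*
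$$\mathrm{err}_A(\tilde h)\le\varepsilon+\inf_{f\in\mathcal T_W}\mathrm{err}_A(f).$$

*If $v=d=1$, then $\tilde{\mathcal N}_W$ has depth 3 and only piecewise linear activation functions.*

The case $v=d=1$ is the setting of Theorem 2.1 of [M], and the general case is that of its Theorem 3.1. As there, the learning network does not depend on $m,n,\varepsilon,\delta$, and the sample size does not depend on $n$.

The proof needs some geometry. We put $\Delta=(vd)^L$. By a *surface* we mean the zero set in $\mathbf R^k$ of a nonconstant polynomial of degree $\le\Delta$. A *null set* is a set of Lebesgue measure zero. The next proposition collects known facts.

**Proposition 2.2** *There is a constant $C_0=C_0(k,\Delta)$, and for every integer $r\ge2$ there are integers $E\ge\Delta$ and $N$, such that the following holds. For every finite set $\mathcal Z$ of surfaces there are at most $C_0r^k$ disjoint open connected sets, called parts, with these properties:*

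- *The parts cover $\mathbf R^k$ up to a null set.*
- *Each part meets at most $|\mathcal Z|/r$ members of $\mathcal Z$.*
- *Each part is a Boolean combination of sign conditions on at most $N$ nonconstant polynomials of degree $\le E$.*

*For $\Delta=1$ one can take $E=1$.*

**Proof:** By Guth's theorem [G, Theorem 0.3], for every $D\ge1$ there is a nonzero polynomial $P$ of degree $\le D$ such that each component of $\{P\ne0\}$ meets at most $C_1|\mathcal Z|/D$ members of $\mathcal Z$, where $C_1=C_1(k,\Delta)$. (The theorem is stated for varieties of one common dimension. We obtain dimension $k-1$ by adjoining a separate generic hyperplane to each surface.)

Take $D=\lceil C_1r\rceil$, and let the parts be these components. There are $O(D^k)$ of them [W]. By cylindrical algebraic decomposition [BPR], each has a description in which the number and the degrees of the polynomials are bounded in terms of $k$ and $D$.

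For $\Delta=1$ we use instead the cutting lemma ([CF], [C]). It divides $\mathbf R^k$ into $O(r^k)$ possibly unbounded simplices, the interior of each meeting at most $|\mathcal Z|/r$ of the given hyperplanes. ∎

**Definition 2.3** *For a given $E$, a region is a nonempty set $\phi^{-1}(\operatorname{int}\sigma)\subseteq\mathbf R^k$, where $\sigma$ is a bounded $K$-dimensional simplex in $\mathbf R^K$. A subdivision of a region $U$ is a finite family of disjoint regions that are contained in $U$ and cover it up to a null set. A surface $Z$ splits a set if that set is not contained in a single component of $\mathbf R^k\setminus Z$.*

A region is defined by $K+1$ strict polynomial inequalities of degree $\le E$. It need not be connected. If $Z$ does not split a set, then it splits no subset, and every polynomial with zero set $Z$ has constant nonzero sign on the set.

**Proposition 2.4** *For every $\eta>0$ there are integers $E\ge\Delta$ and $a\ge2$, depending only on $k,\Delta,\eta$, with the following property. For every region $U$ and every finite set $\mathcal Z$ of surfaces, $U$ has a subdivision into at most $a^{k+\eta}$ regions, each of which is split by at most $|\mathcal Z|/a$ members of $\mathcal Z$. For $\Delta=1$ one can take $E=1$.*

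**Proof:** The order in which we choose the constants matters. First choose $r\ge2$ with $C_0\le r^{\eta/2}$. Proposition 2.2 then fixes $E$ and $N$, and hence $K$. Next choose $J\ge1$ so large that

$$(JN+K+1)^{K(K+1)}\le r^{J\eta/2}. \tag{2}$$

This is possible because the left side is a polynomial in $J$. Put $a=r^J$.

Apply Proposition 2.2 to $\mathcal Z_0=\mathcal Z$. For each part $G_1$, apply it again to the set $\mathcal Z_1$ of those members of $\mathcal Z_0$ that meet $G_1$. For each part $G_2$ so obtained, apply it to the set $\mathcal Z_2$ of those members of $\mathcal Z_1$ that meet $G_2$. Continue for $J$ rounds.

Each sequence of choices gives a set $G=G_1\cap\dots\cap G_J$. These sets are disjoint, they cover $\mathbf R^k$ up to a null set, and there are at most $(C_0r^k)^J\le a^{k+\eta/2}$ of them. A surface in $\mathcal Z\setminus\mathcal Z_J$ misses one of the connected sets $G_i\supseteq G$, so it does not split $G$. Hence at most $|\mathcal Z_J|\le|\mathcal Z|/a$ members of $\mathcal Z$ split $G$.

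Fix one set $G$, and write $U=\phi^{-1}(\operatorname{int}\sigma)$. Membership in $G$ is determined by the signs of at most $JN$ nonconstant polynomials of degree $\le E$. These correspond to hyperplanes in $\mathbf R^K$, which cut $\sigma$ into convex polytopes. Every vertex of such a polytope is the intersection of $K$ hyperplanes, taken from these and from the $K+1$ facet hyperplanes of $\sigma$. So there are at most $(JN+K+1)^K$ vertices in all.

Triangulate each full-dimensional polytope without new vertices. A simplex is determined by its $K+1$ vertices. By (2) we therefore obtain at most $a^{\eta/2}$ simplices of dimension $K$ in total.

The affine functions that correspond to our polynomials have constant signs on the interior of each such simplex $\sigma'$. Hence $\phi^{-1}(\operatorname{int}\sigma')$ is either contained in $G$ or disjoint from $G$. We keep the nonempty preimages that are contained in $G$. They are disjoint regions. They cover $U\cap G$ except for points that $\phi$ maps into one of finitely many hyperplanes. The preimage of a hyperplane is the zero set of a nonzero polynomial, so these points form a null set.

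We do this separately for every $G$. Simplices that belong to different sets $G$ may overlap in $\mathbf R^K$, but the regions that we keep are disjoint, since the sets $G$ are. Altogether we obtain a subdivision of $U$ into at most $a^{k+\eta/2}\cdot a^{\eta/2}$ regions. Each of them lies in some $G$, and is therefore split by at most $|\mathcal Z|/a$ members of $\mathcal Z$. ∎

From now on we fix a rational $\eta\in(0,\theta)$, take $E$ and $a$ from Proposition 2.4, and put

$$b=\lfloor a^{k+\eta}\rfloor,\qquad R=\lceil(a^LW)^{k+\eta}\rceil .$$

The *pattern* of a net at $x$ records, for each gate, which piece of its activation function is used on network input $x$. Suppose the pattern on levels $1,\dots,j$ is given. By induction, the outputs of these levels are then fixed polynomials in $x$ of degree $\le(vd)^j$. For $j<L$, the gate inputs on level $j+1$ are fixed polynomials of degree $\le\Delta$.

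**Proposition 2.5** *For every net as in Definition 1.2 and every region $U$ there is a tree of regions with root $U$ such that:*

- *the children of each inner node form a subdivision of it into at most $b$ regions;*
- *there are at most $R$ leaves;*
- *the pattern of the net is constant on each leaf.*

**Proof:** We proceed level by level. Suppose that the pattern on the levels below $j$ is constant on a current leaf $U'$. For each gate on level $j$ and each of its thresholds, the gate input minus the threshold agrees on $U'$ with a polynomial of degree $\le\Delta$. Ignore the constant polynomials, and let $\mathcal Z$ consist of the zero sets of the others. Then $|\mathcal Z|<u_j$.

Subdivide $U'$ by Proposition 2.4. Subdivide each new region in the same way, using only the members of $\mathcal Z$ that split it, and so on. After $\lceil\log_a u_j\rceil$ rounds no region is split by a member of $\mathcal Z$. So the pattern on level $j$ is also constant on each new leaf.

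We have replaced $U'$ by at most $(au_j)^{k+\eta}$ leaves. The product of these factors over all levels is at most $R$. ∎

We now pass from regions to subsets of a sample. No general position is assumed, and inputs may be repeated.

**Definition 2.6** *Given $x_1,\dots,x_m$, a block is a nonempty set*
$$I=\{i: P_0(x_i)>0,\dots,P_K(x_i)>0\},$$
*where $P_0,\dots,P_K$ are polynomials of degree $\le E$. A hierarchy is a rooted tree of blocks in which every inner node has between $2$ and $b$ children and is their disjoint union.*

**Proposition 2.7** *Let $l=1$ and $f\in\mathcal T_W$. There is a hierarchy with root $\{1,\dots,m\}$ and at most $R$ leaves such that, for each leaf $I$, some polynomial $p$ of degree $\le E$ satisfies $f(x_i)=p(x_i)$ for all $i\in I$.*

**Proof:** Take a net that computes $f$. Lower all its thresholds by a number $\tau>0$, without changing the polynomials on the pieces. Choose $\tau$ smaller than every positive difference between a threshold of a gate and the input of that gate at a sample point.

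By induction on the levels, the patterns and gate outputs at $x_1,\dots,x_m$ are unchanged, and every gate input at these points now lies in the interior of its piece. By continuity, again level by level, the pattern of the modified net is constant on a small ball around each $x_i$.

Apply Proposition 2.5 to the modified net and to a region $U$ that contains all these balls. (The proof of that proposition did not use the range of the outputs.) The points that are lost in the subdivisions of the tree form a null set. So there is a vector $\xi$ such that every point $x_i+\xi$ avoids this null set and lies in the ball around $x_i$.

Replace each region $U'$ of the tree by the set $\{i: x_i+\xi\in U'\}$. Translation does not change degrees, so this set is empty or a block. The set at an inner node is the disjoint union of the sets at its children. Delete the empty sets and contract the nodes with only one child. The result is a hierarchy with at most $R$ leaves.

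The points $x_i$ and $x_i+\xi$ have the same pattern. Hence all $x_i$ of one leaf have the same pattern, and the output polynomial of this pattern is the required $p$. ∎

**Proof of Theorem 2.1:** The error is a sum over the output coordinates, and each coordinate of a function in $\mathcal T_W$ belongs to the corresponding class for one output. So we may assume $l=1$, at the cost of replacing $\varepsilon,\delta$ by $\varepsilon/l,\delta/l$. We set $\tilde{\mathcal N}_W=\tilde{\mathcal N}(E,R)$. If $v=d=1$, then $\Delta=1$ and we take $E=1$. The algorithm FIT has four steps.

*Step 1: List all blocks.* A set $Y\subseteq\{1,\dots,m\}$ has the form $\{i:P(x_i)>0\}$ with $\deg P\le E$ if and only if some polynomial $q$ of degree $\le E$ satisfies

$$q(x_i)\le0\ \text{ for }i\in Y,\qquad q(x_i)\ge1\ \text{ for }i\notin Y. \tag{3}$$

Indeed, one can take $q=1-cP$ for large $c$, and conversely $P=1-q$. Condition (3) is a linear feasibility problem in the coefficients of $q$.

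Halfspaces in $\mathbf R^K$ have VC-dimension $K+1$, so there are at most $(m+1)^{K+1}$ such sets. We list them, with rational solutions of (3), by adding one sample point at a time and testing both extensions of each set found so far. Intersecting $K+1$ of these sets in all possible ways gives all blocks.

For each block $I$ we thus also obtain polynomials $q_{I,0},\dots,q_{I,K}$. At $x_i$ all of them are $\le0$ if $i\in I$, and at least one is $\ge1$ if $i\notin I$.

*Step 2: Fit each block.* By linear programming, compute

$$c(I)=\min_{\deg p\le E}\ \sum_{i\in I}|p(x_i)-y_i|$$

and a minimizer $p_I$. The program has rational data. So the minimum over real coefficients is attained by rational coefficients of polynomial bit-length.

*Step 3: Find the best hierarchy.* For a block $I$ and $1\le r\le\min(R,m)$, let $T(I,r)$ be the least sum of the costs $c$ of the leaves, over all hierarchies with root $I$ and at most $r$ leaves. Then

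$$T(I,r)=\min\Big\{c(I),\ \min\sum_{\nu=1}^{b'}T(I_\nu,r_\nu)\Big\}.$$

The inner minimum ranges over $2\le b'\le b$, over all partitions of $I$ into blocks $I_1,\dots,I_{b'}$, and over all positive integers $r_\nu$ with $\sum_\nu r_\nu\le r$. We evaluate the recursion in order of increasing $|I|$. This examines $(m+1)^{O(bK^2)}$ combinations, and $b$ and $K$ are constants.

Let $I_1,I_2,\dots$ now denote the leaves of an optimal hierarchy for $I=\{1,\dots,m\}$ and $r=\min(R,m)$. They partition the sample. No hierarchy has more than $m$ leaves, so Proposition 2.7 gives

$$\sum_\nu c(I_\nu)\le m\cdot\mathrm{err}_\zeta(f)\qquad\text{for all }f\in\mathcal T_W. \tag{4}$$

*Step 4: Set the weights.* In (1) put

$$p_\nu=p_{I_\nu},\qquad q_{\nu\mu}=\Big(\max_{i\le m}|p_\nu(x_i)|\Big)\,q_{I_\nu,\mu},$$

and set the polynomials with unused indices $\nu$ to zero. All four steps take time polynomial in $m$, $n$ and $W$.

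If $i\in I_\nu$, then $\rho_\nu(x_i)=0$, and the $\nu$-th term of (1) equals $p_\nu(x_i)$. If $i\notin I_\nu$, then $\rho_\nu(x_i)\ge|p_\nu(x_i)|$, and this term vanishes. Hence $\tilde h(x_i)=\pi(p_\nu(x_i))$ for $i\in I_\nu$. Since $y_i\in[0,1]$, applying $\pi$ does not increase the error. Part a) now follows from (4).

For part b) we use two known results.

- A ReLU net of constant depth with $w$ weights and thresholded output has VC-dimension $O(w\log w)$ [BHLM].
- For a class of $[0,1]$-valued functions of pseudo-dimension $D$, a sample of size $O((D+\ln\frac1\delta)/\varepsilon^2)$ or more brings all empirical means within $\varepsilon$ of their expectations, with probability $\ge1-\delta$ [LLS].

The pseudo-dimension of the class of functions $\langle x,y\rangle\mapsto|\tilde h(x)-y|$, for $\tilde h$ of the form (1), is the VC-dimension of the predicates $|\tilde h(x)-y|\ge z$. These predicates are computed from $\langle\phi(x),y,z\rangle$ by a ReLU net of constant depth with $O(R)$ weights. So the pseudo-dimension is $O(R\log R)=O(W^{k+\theta})$.

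Fix $f^*\in\mathcal T_W$ whose true error is within $\varepsilon/3$ of the infimum. Let $C$ be large enough. We apply the second result to the class (1), and Hoeffding's inequality to the single function $f^*$. Together with part a) this gives, with probability $\ge1-\delta$,

$$\mathrm{err}_A(\tilde h)\le\mathrm{err}_\zeta(\tilde h)+\frac\varepsilon3\le\mathrm{err}_\zeta(f^*)+\frac\varepsilon3\le\mathrm{err}_A(f^*)+\frac{2\varepsilon}3 .$$

This proves part b). ∎

**Remark 2.8** For $v=d=1$ the constants $a,b,E$ do not depend on $L$. So for first order piecewise linear nets of any depth, a learning network of depth 3 with $O((a^LW)^{k+\eta})$ weights suffices. The exponent of $m$ in the running time then depends only on $k$ and $\eta$.

## 3 Learning on Large Nets with Smooth Activation Functions

The exponent $k+\theta$ in Theorem 2.1 does not depend on the degree $d$. We can therefore afford to approximate a smooth activation function by few pieces of high constant degree.

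Call $\gamma:\mathbf R\to\mathbf R$ *regular* if it satisfies three conditions:

- It is Lipschitz.
- Outside a finite set it is infinitely differentiable, and each derivative of order $\ge1$ is bounded there.
- There are affine functions $\gamma_\pm$ and some $c>0$ with $\gamma(z)-\gamma_\pm(z)=O(e^{-c|z|})$ as $z\to\pm\infty$.

Examples are the logistic sigmoid, $\tanh$, the Gaussian, softplus, GELU, ELU and ReLU.

Fix a finite set $\Gamma$ of regular functions. For $M\ge1$, let $\mathcal S_{W,M}$ be the class of functions $\mathbf R^k\to\mathbf R^l$ computed by first order nets of depth $\le L$ with activation functions from $\Gamma$, subject to two bounds. The product of the numbers of gates on the levels is at most $W$. At each gate, the absolute values of the weights on edges *from other gates* sum to at most $M$. Biases and weights on edges from the network inputs are unrestricted.

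**Theorem 3.1** *Fix $k,l,L,\Gamma$ and $\theta>0$. Given $W$, $M$ and $\varepsilon,\delta\in(0,1)$, put*
$$S=W^{k+\theta}(M/\varepsilon)^\theta .$$
*There is a learning network with $O(S)$ weights for which the following holds, with a suitable constant $C$. From $m\ge C(S+\ln\frac1\delta)/\varepsilon^2$ independent examples of any distribution $A$ over $\mathbf Q_n^k\times(\mathbf Q_n\cap[0,1])^l$, FIT computes in time polynomial in $m$ and $n$ a hypothesis $\tilde h$ such that, with probability $\ge1-\delta$,*
$$\mathrm{err}_A(\tilde h)\le\varepsilon+\inf_{f\in\mathcal S_{W,M}}\mathrm{err}_A(f).$$

**Proof:** Let $\Lambda\ge1$ be a common Lipschitz constant for $\Gamma$. Put

$$d=\Big\lceil\frac{L^2(k+\theta)}{\theta}\Big\rceil,\qquad \beta=\frac{\varepsilon}{2L(\Lambda M)^L}.$$

We approximate each $\gamma\in\Gamma$ within $\beta$, on all of $\mathbf R$, by a piecewise polynomial function $\hat\gamma$ of degree $d$. Outside an interval of length $O(\ln\frac1\beta)$ we use $\gamma_\pm$. We cut this interval at the exceptional points of $\gamma$, and further into pieces whose length is at most a small constant times $\beta^{1/(d+1)}$. On each piece we use the Taylor polynomial at the midpoint. The number of pieces is $O(\beta^{-1/(d+1)}\ln\frac1\beta)=O(\beta^{-1/d})$.

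In a net for $f\in\mathcal S_{W,M}$, replace every $\gamma$ by $\hat\gamma$. Let $e_j$ be the supremum of the resulting changes of gate outputs on levels $\le j$, over all network inputs. Since $|\hat\gamma(z')-\gamma(z)|\le\beta+\Lambda|z'-z|$, we have $e_0=0$ and $e_j\le\beta+\Lambda Me_{j-1}$. Hence $e_L\le L(\Lambda M)^L\beta=\varepsilon/2$.

Finally, apply $\pi$ to the outputs on one additional level. The resulting function $\hat f$ satisfies $\mathrm{err}_A(\hat f)\le\mathrm{err}_A(f)+\varepsilon/2$. It belongs to the class $\mathcal T_{W'}$ for depth $L+1$, order $1$ and degree $d$, where $W'=O(W\beta^{-L/d})$ does not depend on $f$. By the choice of $d$,

$$(W')^{k+\theta}=O\Big(W^{k+\theta}(M/\varepsilon)^{L^2(k+\theta)/d}\Big)=O(S).$$

Now apply Theorem 2.1 with $W'$ and $\varepsilon/2$. The time bound follows because $W'=O(m)$. ∎

**Remark 3.2** Suppose that $M$ is bounded by a fixed polynomial in $W/\varepsilon$. Then for every $\theta>0$, sigmoidal nets of bounded depth are agnostically learnable in polynomial time from $O(W^{k+\theta}\varepsilon^{-2-\theta}+\varepsilon^{-2}\ln\frac1\delta)$ examples.

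## 4 A Matching Lower Bound for Polynomial Time Learning

We use the following assumption. Naor and Reingold [NR] derived it from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

> **(PRF)** There are constants $L_0,c_0$ and a polynomial time computable family of functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, with efficiently sampled keys $\kappa$, that has two properties. Each $F_\kappa$ is computed by a threshold circuit of depth $\le L_0$ with at most $\lambda^{c_0}$ gates and integer weights of absolute value at most $\lambda^{c_0}$. Every probabilistic polynomial time oracle algorithm has negligible advantage in distinguishing $F_\kappa$ from a random function.

The use of pseudorandom functions against learners goes back to [V]. Gaps between the sample sizes of efficient and of unrestricted learners were exhibited in [DGR] and [DLS]. We combine these ideas with digit extraction, a standard device in lower bounds for the VC-dimension (see [BHLM]).

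**Theorem 4.1** *Assume (PRF), and fix integers $k,H\ge1$ and $\theta\in(0,1)$. There are first order architectures $\mathcal N_\lambda$ with $k$ inputs, one output, depth $H+L_0$, heaviside gates, and width product $W=\lambda^{\Theta(1)}$, for which the following holds.*

*Let $1/\varepsilon\ge32$ be a power of two that is efficiently computable from $\lambda$ and polynomially bounded in $\lambda$. Consider any learner that runs in time polynomial in $W$, uses at most $W^{k-\theta}/\varepsilon^2$ examples, and outputs a hypothesis that can be evaluated in polynomial time. Then for all large $\lambda$ there is a distribution on examples of $O(\log W)$ bits on which, with probability $>1/4$, the true error of the learner exceeds that of the best weight setting of $\mathcal N_\lambda$ by more than $\varepsilon$.*

*The same holds with logistic sigmoid gates and weights that are polynomially bounded in $W$.*

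**Proof:** Fix an integer $c_1>kc_0L_0/\theta$, and let $w$ be the least power of two with $w\ge\lambda^{c_1}$. The inputs will come from $X=\{0,\dots,w^H-1\}^k$.

Level $j\le H$ extracts the $j$-th most significant digit, in base $w$, of each coordinate $x^{(i)}$. For $1\le i\le k$ and $1\le t<w$ it has the heaviside gate

$$g_{i,j,t}=\mathbf 1\Big[x^{(i)}-\sum_{j'<j}w^{H-j'}\sum_{t'=1}^{w-1}g_{i,j',t'}\ \ge\ t\,w^{H-j}\Big].$$

By induction on $j$, this gate outputs 1 exactly when that digit is $\ge t$. Any function $\psi$ of the digit therefore equals $\psi(0)+\sum_t(\psi(t)-\psi(t-1))\,g_{i,j,t}$. In particular, each of the $kH\log_2w$ bits of $x$ is a linear combination of these gates with coefficients from $\{-1,0,1\}$.

On top we place $L_0$ levels of $\lambda^{c_0}$ gates each, connected to all lower gates. For large $\lambda$ we have $kH\log_2w\le\lambda$, and we regard $X$ as a subset of $\{0,1\}^\lambda$ by padding with zeros. For every key $\kappa$, the resulting architecture $\mathcal N_\lambda$ computes $F_\kappa$ on $X$ with polynomially bounded integer weights. Its width product is $W=\Theta(w^H\lambda^{c_0L_0})$. By the choice of $c_1$,

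$$W^{k-\theta}=o(w^{kH})=o(|X|). \tag{5}$$

For the sigmoidal version, let $M_0\ge1$ bound the sum of the absolute weights at each gate. All gate inputs $z$ on $X$ are integers. Replace each gate $\mathbf 1[z\ge0]$ by the logistic sigmoid of $\lceil4\ln(16M_0)\rceil\,(z+\frac12)$. If the outputs of the lower gates change by at most $1/(16M_0)$, then $z$ changes by at most $1/16$. The new gate output then also differs from the old one by at most $1/(16M_0)$. So in both versions some weight setting computes $F_\kappa$ on $X$ up to an error of $1/16$.

For $F:X\to\{0,1\}$, let $A_F$ be the distribution in which $x$ is uniform on $X$, and $y=F(x)$ with probability $\frac12+8\varepsilon$, and $y=1-F(x)$ otherwise. We may assume that hypotheses take values in $[0,1]$. Let $\mathrm{dist}(\tilde h,F)$ be the average of $|\tilde h-F|$ over $X$. Then

$$\mathrm{err}_{A_F}(\tilde h)=\tfrac12-8\varepsilon+16\varepsilon\cdot\mathrm{dist}(\tilde h,F). \tag{6}$$

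Given an oracle for $F$, our distinguisher runs the learner on examples from $A_F$. It evaluates $\tilde h$ and $F$ on all of $X$, and accepts if $\mathrm{dist}(\tilde h,F)\le1/8$. This takes time polynomial in $\lambda$.

Suppose that for some $\lambda$ the learner succeeds with probability $\ge3/4$ on every $A_{F_\kappa}$. By (6), success implies $\mathrm{dist}(\tilde h,F_\kappa)\le\frac1{16}+\frac1{16}$. So the distinguisher accepts $F_\kappa$ with probability $\ge3/4$.

Now let $F$ be uniformly random. Fix $x\in X$ and the values of $F$ at all other points. The two laws of a sample of size $m\le W^{k-\theta}/\varepsilon^2$, for $F(x)=0$ and for $F(x)=1$, have Kullback–Leibler divergence $O(m\varepsilon^2/|X|)$. This is $o(1)$ by (5). By Pinsker's inequality, the expectations of $\tilde h(x)$ in the two cases differ by $o(1)$.

Hence $\mathbf E|\tilde h(x)-F(x)|\ge\frac12-o(1)$, uniformly in $x$, and the same bound holds for $\mathbf E\,\mathrm{dist}(\tilde h,F)$. By Markov's inequality for $1-\mathrm{dist}(\tilde h,F)$, the distinguisher accepts with probability at most $\frac47+o(1)$.

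Its advantage is thus at least $\frac34-\frac47-o(1)$. By (PRF) this can happen for only finitely many $\lambda$. ∎

**Remark 4.2**

a) The size of the learning network in Theorem 2.1 is also optimal, up to the factor $W^\theta$. Suppose that for depth $L>L_0$ property a) could be achieved in polynomial time on ReLU nets of constant depth with $O(W^{k-2\theta})$ weights, applied to $x$ or to $\phi(x)$, where $\theta<\frac12$. The proof of part b) would then give a polynomial time learner with $O(W^{k-2\theta}\log W/\varepsilon^2)$ examples. This contradicts Theorem 4.1.

b) The obstacle is purely computational. The net $\mathcal N_\lambda$ has only $O(w^2)$ weights, so $O(w^2\log w/\varepsilon^2)$ examples suffice for a learner with unlimited time. A polynomial time learner needs nearly $w^{kH}/\varepsilon^2$.

## 5 Conclusion

For a fixed number $k$ of analog inputs and bounded depth, efficient agnostic learning does not require a small net. Every piecewise polynomial net, with arbitrary real weights, has a learning network of polynomial size that can be trained in polynomial time to be at least as good on the sample. Under (PRF), and for depth above an absolute constant, the best exponent of the width product $W$ is exactly $k$. This holds both for the size of the learning network and for the number of examples. Sigmoidal nets with polynomially bounded weights have the same exponent.

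Three questions are left open here. The first is the best exponent at very small depth, in particular for one hidden layer. The second is whether the factor $M^\theta$ in Theorem 3.1 can be replaced by a polynomial in $\log M$ while the dependence on $W$ and $\varepsilon$ is kept. The third is how far the degree of the time bound of FIT can be reduced.

## References

[AAEZ] P. K. Agarwal, B. Aronov, E. Ezra, J. Zahl, "Efficient algorithm for generalized polynomial partitioning and its applications", *SIAM J. Comput.*, vol. 50, 2021

[AMS] P. K. Agarwal, J. Matoušek, M. Sharir, "On range searching with semialgebraic sets II", *SIAM J. Comput.*, vol. 42, 2013

[AS] P. K. Agarwal, S. Suri, "Surface approximation and geometric partitions", *SIAM J. Comput.*, vol. 27, 1998

[APS] J. Alman, S. Patel, R. A. Servedio, "Learning functions of halfspaces", arXiv:2603.08700

[ABMM] R. Arora, A. Basu, P. Mianjy, A. Mukherjee, "Understanding deep neural networks with rectified linear units", *Proc. of ICLR*, 2018

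[BHLM] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks", *J. Mach. Learn. Res.*, vol. 20, 2019

[BPR] S. Basu, R. Pollack, M.-F. Roy, "Algorithms in Real Algebraic Geometry", 2nd ed., Springer (Berlin, 2006)

[BBK] S. Ben-David, N. H. Bshouty, E. Kushilevitz, "A composition theorem for learning algorithms with applications to geometric concept classes", *Proc. of STOC*, 1997

[BGR] C. Brand, R. Ganian, M. Rocton, "New complexity-theoretic frontiers of tractability for neural network training", *Proc. of NeurIPS*, 2023

[BGMST] N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri, H. Tamaki, "Noise-tolerant distribution-free learning of general geometric concepts", *J. of the ACM*, vol. 45, 1998

[C] B. Chazelle, "Cutting hyperplanes for divide-and-conquer", *Discrete Comput. Geom.*, vol. 9, 1993

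[CF] B. Chazelle, J. Friedman, "A deterministic view of random sampling and its use in geometry", *Combinatorica*, vol. 10, 1990

[DLS] A. Daniely, N. Linial, S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors", *Proc. of NIPS*, 2013

[DGR] S. Decatur, O. Goldreich, D. Ron, "Computational sample complexity", *SIAM J. Comput.*, vol. 29, 1999

[D] D. L. Donoho, "CART and best-ortho-basis: a connection", *Ann. Statist.*, vol. 25, 1997

[EH] H. Esfandiari, M. Hajiaghayi, "Subexponential-time agnostic learning of halfspace compositions", arXiv:2612.42369

[FH] V. Froese, C. Hertrich, "Training neural networks is NP-hard in fixed dimension", *Proc. of NeurIPS*, 2023

[G] L. Guth, "Polynomial partitioning for a set of varieties", *Math. Proc. Cambridge Philos. Soc.*, vol. 159, 2015

[H] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications", *Information and Computation*, vol. 100, 1992

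[KSS] M. J. Kearns, R. E. Schapire, L. M. Sellie, "Toward efficient agnostic learning", *Proc. of COLT*, 1992

[KWW] B. T. Kiani, J. Wang, M. Weber, "Hardness of learning neural networks under the manifold hypothesis", arXiv:2406.01461

[K] P. Koiran, "Efficient learning of continuous neural networks", *Proc. of COLT*, 1994

[LBW] W. S. Lee, P. L. Bartlett, R. C. Williamson, "Efficient agnostic learning of neural networks with bounded fan-in", *IEEE Trans. Inform. Theory*, vol. 42, 1996

[LLS] Y. Li, P. M. Long, A. Srinivasan, "Improved bounds on the sample complexity of learning", *J. Comput. System Sci.*, vol. 62, 2001

[M] W. Maass, "Agnostic PAC learning of functions on analog neural nets", *Neural Computation*, vol. 7, 1995

[My] D. Myrisiotis, "The complexity of exactly training constant-size ReLU networks", arXiv:2612.42320

[NR] M. Naor, O. Reingold, "Number-theoretic constructions of efficient pseudo-random functions", *J. of the ACM*, vol. 51, 2004

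[PE] M. Pilanci, T. Ergen, "Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks", *Proc. of ICML*, 2020

[V] L. G. Valiant, "A theory of the learnable", *Comm. of the ACM*, vol. 27, 1984

[W] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds", *Trans. Amer. Math. Soc.*, vol. 133, 1968

[YY] A. C. Yao, F. F. Yao, "A general approach to d-dimensional geometric queries", *Proc. of STOC*, 1985
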